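# Can the $L^1$–$L^\infty$ duality be restored by renorming?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a non-dominated family $\mathcal P$ of probability measures, the space $\mathbb L^\infty(\mathcal P)$ of quasi-surely bounded functions is often not a dual space. Klein and Köstenberger repair this by enlarging the $\sigma$-algebra. We ask whether an equivalent norm can ever do the same job, and show that a positive answer has exactly the consistency strength of a measurable cardinal.

If there is no inner model with a measurable cardinal, then $\mathbb L^\infty(\mathcal P)$ is isomorphic to a complemented subspace of a dual space only if $\mathcal P$ is Hahn-localizable, in which case it is already an isometric dual. No assumption on $\mathcal P$ or the sample space is needed. Under the same set-theoretic hypothesis, we prove that a $\sigma$-complete Boolean algebra is complete whenever the continuous functions on its Stone space form an injective Banach space.

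If instead Lebesgue measure extends to all sets of reals, renorming succeeds for the Dirac measures on a $\sigma$-algebra strictly between the Borel sets and the power set. A discrete example exists if and only if there is a measurable cardinal or Katětov's problem on points of continuity has a positive answer. Finally, we show in ZFC that renorming fails for every non-dominated analytic family on a Polish space with its Borel or universally measurable sets.

## 1. Introduction

Let $(\Omega,\mathcal F)$ be a measurable space. For one probability measure $P$, the space $L^\infty(P)$ is a dual space, so its bounded sets are relatively weak\* compact. For a family $\mathcal P$, this source of compactness may be lost. Klein and Köstenberger [14] prove the isometric identity

$$\mathrm{ca}(\operatorname{co}\mathcal P)'\simeq\mathbb L^\infty(\mathcal P)\tag{1}$$

for Hahn-localizable families, and make many models Hahn-localizable by adding sets to $\mathcal F$. They also show that, up to completion, these sets have to be added if $\mathbb L^\infty(\mathcal P)$ is to be the dual of any normed space.

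This minimality statement is isometric. The Banach–Alaoglu theorem, however, is just as useful for an equivalent norm, and a Banach space can be isomorphic to a dual without being isometric to one. So there might be a remedy that adds no events at all.

**Question 1.** *Suppose that $\mathbb L^\infty(\mathcal P)$ is not a dual space. Can it become one under an equivalent norm, with $\Omega$, $\mathcal F$ and $\mathcal P$ left unchanged?*

The answer depends on large cardinals. If there is no inner model with a measurable cardinal, for instance under Gödel's axiom of constructibility, it is negative for every model: any isomorphism of $\mathbb L^\infty(\mathcal P)$ with a complemented subspace of a dual space forces (1) (Theorem 2). The isomorphism need not respect the order, and the predual need not consist of measures.

If Lebesgue measure has a countably additive extension to all sets, the answer is positive already for Dirac measures on the unit interval (Theorem 9). Consequently, a positive answer is equiconsistent with a measurable cardinal (Corollary 10).

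Two further results need no axioms beyond ZFC. For discrete models we find an exact equivalent of a positive answer (Theorem 11). For analytic families on Polish spaces, with Borel or universally measurable events, the answer is always negative (Theorem 15).

### 1.1. Related Work and Contribution

The results closest to ours are those of [14] and of Liebrich, Maggis and Svindland [16]. They relate isometric duality to supports of measures and to the Dedekind completeness of $\mathbb L^\infty(\mathcal P)$. De Pauw [7] showed that surjectivity of the canonical map $L^\infty\to(L^1)'$ is undecidable for certain Hausdorff measures. These results concern the given norm or the given pairing.

The isomorphic question belongs to the theory of injective spaces $C(K)$, for which we refer to [6, 18]. Amir [1, 2] and Isbell and Semadeni [12] showed that $K$ is extremally disconnected if the projection constant of $C(K)$ is less than $2$. Wolfe [21] described the case of constants less than $3$ under the countable chain condition. Particular spaces of measurable functions are known not to be injective. Examples are the bounded countably supported functions on an uncountable set [17], and the bounded Borel or Lebesgue measurable functions on an interval [3].

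Our Theorem 3 covers all $\sigma$-complete Boolean algebras, with no bound on the projection constant and no chain condition. Its set-theoretic hypothesis cannot be removed unless measurable cardinals are inconsistent.

The main new step is Proposition 4, which extracts a disjointing property from an arbitrary bounded projection. Studying projections through the fibres of a map between compact spaces goes back to [2, 8, 12]. Passing from a disjointing property to a well-founded generic ultrapower is a classical method for ideals of sets [10, 20], and generic ultrapowers for ideals in complete Boolean algebras are studied in [11]. The connection between Katětov's problem, liftings and measurable cardinals is due to Kunen, Szymański and Tall [15], who build on work of Malykhin. We add the connection with duality.

### 1.2. Organisation

Section 2 fixes notation and lists the results we quote. Section 3 gives the negative answer in the absence of inner models with measurable cardinals. Section 4 contains the examples in which renorming works and the characterization for discrete models. Analytic models are treated in Section 5.

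## 2. Preliminaries and Notation

All Banach spaces are real. We write $E\cong F$ for isomorphic and $E\simeq F$ for isometrically isomorphic spaces.

A *model* is a triple $(\Omega,\mathcal F,\mathcal P)$, where $\mathcal P$ is a non-empty family of probability measures on $\mathcal F$. Let $\mathcal N_{\mathcal P}$ consist of the sets in $\mathcal F$ that are null for every $P\in\mathcal P$. The space $\mathbb L^\infty(\mathcal P)=\mathbb L^\infty(\mathcal F,\mathcal P)$ consists of the bounded measurable functions modulo $\mathcal N_{\mathcal P}$, with the essential supremum norm. The intersection of the $P$-completions of $\mathcal F$, for $P\in\mathcal P$, is denoted by $\mathcal F^{\mathcal P}$.

As in [14], $\operatorname{co}$ and $\operatorname{co}_\sigma$ are the convex and the $\sigma$-convex hull. The relation $\mathcal P\lll\mathcal Q$ means that each $P\in\mathcal P$ satisfies $P\ll Q$ for some $Q\in\mathcal Q$. The set $\mathrm{ca}(\mathcal P)$ consists of the finite signed measures $\mu$ with $|\mu|\ll P$ for some $P\in\mathcal P$, and carries the total variation norm.

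**Definition 1** ([14]). The family $\mathcal P$ is *pre-Hahn-localizable* if there are a family $\mathcal Q$ of probability measures and sets $S_Q\in\mathcal F$ such that $Q(S_R)=\delta_{QR}$ for $Q,R\in\mathcal Q$ and $\mathcal Q\lll\mathcal P\lll\operatorname{co}_\sigma\mathcal Q$. It is *Hahn-localizable* if, in addition, each family of measurable sets $E_Q\subseteq S_Q$ has a supremum in $\mathcal F/\mathcal N_{\mathcal P}$.

The last requirement restates conditions (a) and (b) of [14, Definition 1], since a $Q$-null measurable subset of $S_Q$ lies in $\mathcal N_{\mathcal P}$. By [14, Corollary 5], Hahn-localizability implies (1), with the pairing given by integration.

The Boolean algebra $\mathfrak A=\mathcal F/\mathcal N_{\mathcal P}$ is $\sigma$-complete, and $\mathbb L^\infty(\mathcal P)\simeq C(K)$ for its Stone space $K$. A Banach space $E$ is *injective* if every bounded operator from a subspace of a Banach space into $E$ has a bounded extension to the whole space.

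We use three standard facts (see [6]). Here $K$ is the Stone space of an arbitrary Boolean algebra $\mathfrak A$.

- **(B1)** $C(K)$ is isomorphic to a complemented subspace of a dual space if and only if it is injective. Indeed, such a subspace is complemented in its bidual, and $C(K)''$ is injective. Conversely, an injective space is complemented in some $\ell^\infty(\Gamma)$.
- **(B2)** $\mathfrak A$ is complete if and only if $C(K)$ is Dedekind complete. This holds whenever $C(K)$ is isometric to a dual space.
- **(B3)** (Pełczyński's decomposition method.) Let $\Gamma$ be infinite. If each of $E$ and $\ell^\infty(\Gamma)$ is isomorphic to a complemented subspace of the other, then $E\cong\ell^\infty(\Gamma)$.

We also need two results from set theory.

- **(S1)** (Solovay [20].) If there is no inner model with a measurable cardinal, then every finite countably additive measure on a power set is concentrated on a countable set. If a measurable cardinal is consistent, then so is a countably additive extension of Lebesgue measure to all sets of reals.
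- **(S2)** Suppose that in some set-generic extension of the universe $\mathbf V$ there is an elementary embedding of $\mathbf V$ into a transitive class which moves an ordinal. Then $\mathbf V$ has an inner model with a measurable cardinal.

Statement (S2) is a standard consequence of the Dodd–Jensen theory [9]. If $\mathbf V$ has no such inner model, neither does the extension. The two then have the same core model, and this core model admits no non-trivial elementary embedding into a transitive class. For embeddings given by precipitous ideals, see [13].

## 3. Isomorphic duality and Hahn-localizability

We first state the results of this section. The proofs follow in Sections 3.1 and 3.2.

**Theorem 2.** *Assume that there is no inner model with a measurable cardinal. For every model $(\Omega,\mathcal F,\mathcal P)$, the following are equivalent.*

1. *$\mathbb L^\infty(\mathcal P)$ is isomorphic to a dual space.*
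2. *$\mathbb L^\infty(\mathcal P)$ is isomorphic to a complemented subspace of a dual space.*
3. *$\mathcal P$ is Hahn-localizable.*
4. *Integration identifies $\mathbb L^\infty(\mathcal P)$ isometrically with $\mathrm{ca}(\operatorname{co}\mathcal P)'$.*

The existence of supports is part of the conclusion, so pre-Hahn-localizability need not be assumed. The measures play no role in the main step, which is the following theorem.

**Theorem 3.** *Assume that there is no inner model with a measurable cardinal. Let $\mathfrak A$ be a $\sigma$-complete Boolean algebra with Stone space $K$. If $C(K)$ is injective, then $\mathfrak A$ is complete.*

In topological terms, under this hypothesis a basically disconnected compact space $K$ with $C(K)$ injective is extremally disconnected.

To describe the proof, let $\mathfrak B$ be the completion of a Boolean algebra $\mathfrak A$. Thus $\mathfrak B$ is complete, and every non-zero element of $\mathfrak B$ lies above a non-zero element of $\mathfrak A$. Call $b\in\mathfrak B$ *small* if every $c\le b$ belongs to $\mathfrak A$, and *large* otherwise.

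The small elements form an ideal, and $\mathfrak A$ is complete exactly when $1$ is small. Suprema in $\mathfrak A$ remain suprema in $\mathfrak B$, and $c\le\bigvee_n b_n$ implies $c=\bigvee_n(c\wedge b_n)$. Hence the small elements form a $\sigma$-ideal when $\mathfrak A$ is $\sigma$-complete.

The next result holds in ZFC and for all Boolean algebras.

**Proposition 4.** *Suppose that $\mathfrak A$ is not complete and $C(K)$ is injective. Then there are a large $e\in\mathfrak B$ and, for each $c\le e$, an element $c^*\le c$ with $c\setminus c^*$ small, such that*

$$c_1\wedge c_2\text{ is small}\quad\Longrightarrow\quad c_1^*\wedge c_2^*=0 .$$

### 3.1. Proof of Proposition 4

Throughout this subsection, $\mathfrak A$ is not complete and $C(K)$ is injective. Let $G$ be the Stone space of $\mathfrak B$, and identify $\mathfrak B$ with the clopen subsets of $G$. The inclusion $\mathfrak A\subseteq\mathfrak B$ induces a continuous surjection $\pi:G\to K$, through which we regard $C(K)$ as a subspace of $C(G)$.

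Fix a bounded projection $T$ of $C(G)$ onto $C(K)$ and put $S=\mathrm{id}-T$. For $y\in K$ and $x\in G$, define signed Radon measures on $G$ by

$$\int f\,d\mu_y=Tf(y),\qquad \nu_x=\delta_x-\mu_{\pi(x)} .$$

For $b\in\mathfrak B$ we have

$$|\nu_x|(b)=\sup\{Sf(x): f\in C(G),\ |f|\le 1_b\}\le\|S\|.\tag{2}$$

In particular, $x\mapsto|\nu_x|(b)$ is lower semicontinuous.

Put $t(x)=\mu_{\pi(x)}(\{x\})$. Let $N$ be the union of the fibres of $\pi$ that have at least two points, and let $Z$ be the closure of $N$.

**Lemma 5.**

1. *An element $b\in\mathfrak B$ is small if and only if $b\cap N=\varnothing$, or equivalently $b\cap Z=\varnothing$.*
2. *If $c\in\mathfrak B$ and an open set $O$ contains $c\cap Z$, then there is $c'\le c$ with $c'\subseteq O$ and $c\setminus c'$ small.*
3. *Every fibre with at least two points contains a point $x$ with $t(x)\le1/2$.*

*Proof.* A clopen set $c$ belongs to $\mathfrak A$ exactly when it is a union of fibres. For the non-trivial direction, note that the compact sets $\pi(c)$ and $\pi(G\setminus c)$ then partition $K$.

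If $b\cap N=\varnothing$, every subset of $b$ is a union of fibres, so $b$ is small. If $x\in b$ shares its fibre with some $x'\ne x$, then a clopen subset of $b$ containing $x$ but not $x'$ does not belong to $\mathfrak A$. This proves the first claim.

For the second, compactness gives a clopen $c'$ with $c\cap Z\subseteq c'\subseteq c\cap O$.

Since $T$ fixes $C(K)$, the image of $\mu_y$ under $\pi$ is $\delta_y$. So the fibre over $y$ has $\mu_y$-measure $1$. On a finite fibre the numbers $t(x)$ add up to $1$, and on an infinite fibre they are absolutely summable. The third claim follows in both cases. ∎

**Lemma 6.** *There are a large $b_0\in\mathfrak B$ and a finitely additive map $w:\mathfrak B\to C(G)_+$ which vanishes on small elements and satisfies*

$$w(b)\ge 1/4\ \text{ on } b\cap Z\qquad\text{for all } b\le b_0 .$$

*Proof.* The set $N$ is non-empty because $1$ is large. Let $M=\sup_{x\in N}\|\nu_x\|$. For every $x\in G$,

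$$\|\nu_x\|=\|\mu_{\pi(x)}\|+|1-t(x)|-|t(x)|.\tag{3}$$

Applying (3) at the points supplied by Lemma 5(3), we obtain $\|\mu_{\pi(x)}\|\le M$ for all $x\in N$. Using (3) again, we see that $x\in N$ and $t(x)\ge3/4$ imply $\|\nu_x\|\le M-1/2$.

The set $\{x:\|\nu_x\|>M-1/2\}$ is open and meets $N$. Choose a clopen subset $b_0$ of it that meets $N$. Then $b_0$ is large, and

$$\nu_x(\{x\})=1-t(x)>1/4\qquad\text{for all }x\in b_0\cap N.\tag{4}$$

As $C(G)$ is Dedekind complete, we may define

$$w(b)=\bigvee\{Sf: f\in C(G),\ |f|\le1_b\},$$

with the supremum taken in $C(G)$. Clearly $0\le w(b)\le\|S\|$.

For disjoint $b$ and $c$, the set defining $w(b\vee c)$ is the algebraic sum of the sets defining $w(b)$ and $w(c)$. Hence $w$ is additive. If $b$ is small, each continuous function vanishing off $b$ is a uniform limit of $\mathfrak A$-simple functions and so lies in $C(K)$. Thus $w(b)=0$.

Finally, let $b\le b_0$. By (2) and (4), $w(b)(x)\ge|\nu_x|(b)>1/4$ for $x\in b\cap N$. This set is dense in $b\cap Z$, and $w(b)$ is continuous. ∎

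The next lemma finds an element $e$ such that each $c\le e$ carries nearly the whole weight of $e$, as seen from the points of $c\cap Z$.

**Lemma 7.** *For every large $b\le b_0$ and $\varepsilon>0$, there are a large $e\le b$ and a number $m>0$ such that*

$$w(e)<(1+\varepsilon)m\ \text{ on } e,\qquad w(c)\ge m\ \text{ on } c\cap Z\ \text{ for all } c\le e .$$

*Proof.* For large $c\le b$, let $\varphi(c)$ be the maximum of $w(c)$ on $c\cap Z$. Let $m$ be the infimum of these numbers. By Lemma 6, $m\ge1/4$.

Choose a large $e_0\le b$ with $\varphi(e_0)<(1+\varepsilon)m$. By Lemma 5(2), removing a small element from $e_0$ leaves a large $e$ on which $w(e)\le w(e_0)<(1+\varepsilon)m$.

Suppose that $c\le e$ and $w(c)(z)<m$ for some $z\in c\cap Z$. Then $z$ has a clopen neighbourhood $c'\le c$ on which $w(c')\le w(c)<m$. The element $c'$ is large and $\varphi(c')<m$, a contradiction. ∎

*Proof (Proposition 4).* Take $e\le b_0$ and $m$ from Lemma 7 with $\varepsilon=1/2$. For $c\le e$, Lemma 5(2) provides $c^*\le c$ such that $c\setminus c^*$ is small and $w(c)>3m/4$ on $c^*$.

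If $c_1\wedge c_2$ is small, then on $e$ we have

$$w(c_1)+w(c_2)=w(c_1\vee c_2)\le w(e)<3m/2 .$$

So no point belongs to both $c_1^*$ and $c_2^*$. ∎

### 3.2. Proofs of the remaining results

The following lemma is a form of a theorem of Amir [1, 2]. We include a proof in the notation of Section 3.1.

**Lemma 8.** *If $C(K)$ is injective, every non-zero $b\in\mathfrak B$ lies above a non-zero small element.*

*Proof.* Suppose that $b$ does not. For non-zero $a\in\mathfrak A$ with $a\le b$, put $\psi(a)=\sup_{x\in a}|\nu_x|(a)$.

Such an $a$ is large and is a union of fibres. By Lemma 5, it contains a point $x$ with $\nu_x(\{x\})\ge1/2$. Since $\nu_x(a)=S1_a(x)=0$, we have $|\nu_x|(a\setminus\{x\})\ge1/2$. By regularity, there is a clopen $c\le a$ with $x\notin c$ and $|\nu_x|(c)>1/4$.

The set $\{z\in a\setminus c:|\nu_z|(c)>1/4\}$ is open and non-empty, so it contains a non-zero $a'\in\mathfrak A$. Then $\psi(a')\le\psi(a)-1/4$. This step can be repeated indefinitely, which contradicts $0\le\psi\le\|S\|$. ∎

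*Proof (Theorem 3).* Suppose that $\mathfrak A$ is not complete, and take $e$ from Proposition 4. By Lemma 8, there are pairwise disjoint small elements $a_\xi$, indexed by the ordinals $\xi$ below some cardinal $\kappa$, with supremum $1$. For $D\subseteq\kappa$ put $a_D=\bigvee_{\xi\in D}a_\xi$. The map $D\mapsto a_D$ is a Boolean homomorphism into $\mathfrak B$.

Force with the large elements below $e$, where $c$ is stronger than $c'$ if $c\setminus c'$ is small. Two conditions are incompatible exactly when their meet is small. For a generic filter $H$, put

$$U=\{D\subseteq\kappa: D\in\mathbf V\text{ and } c\setminus a_D\text{ is small for some }c\in H\}.$$

By genericity, $U$ is an ultrafilter on the subsets of $\kappa$ that lie in $\mathbf V$. It contains no singleton, since each $a_\xi$ is small. We claim that the ultrapower of $\mathbf V$ by $U$, formed from functions in $\mathbf V$, is well-founded.

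Otherwise there are a condition $p$ and names $\dot f_n$ for ordinal-valued functions on $\kappa$ belonging to $\mathbf V$, such that $p$ forces

$$\{\xi:\dot f_{n+1}(\xi)<\dot f_n(\xi)\}\in\dot U\qquad\text{for all }n.$$

Choose a maximal antichain $W_n$ below $p$ such that each $c\in W_n$ decides $\dot f_n$, with value $f_{n,c}$ say. Replacing each $c$ by the equivalent condition $c^*$, we may assume that the members of $W_n$ are pairwise disjoint in $\mathfrak B$. For ordinals $\alpha$, define

$$u_n^\alpha=\bigvee\{c\wedge a_\xi: c\in W_n,\ f_{n,c}(\xi)=\alpha\},\qquad v_n=\bigvee\{u_n^\alpha\wedge u_{n+1}^\beta:\beta<\alpha\}.$$

For fixed $n$, the elements $u_n^\alpha$ are pairwise disjoint.

Each $p\setminus v_n$ is small. If not, maximality gives $c\in W_n$ and $c'\in W_{n+1}$ such that $q=(p\setminus v_n)\wedge c\wedge c'$ is large. This condition forces the set $D=\{\xi:f_{n+1,c'}(\xi)<f_{n,c}(\xi)\}$ into $\dot U$, so $q\wedge a_D\ne0$. But $c\wedge c'\wedge a_D\le v_n$, and $v_n$ is disjoint from $q$.

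The small elements form a $\sigma$-ideal and $p$ is large, so $v=\bigwedge_n v_n$ is non-zero. Let $\alpha_n$ be the least ordinal with $v\wedge u_n^{\alpha_n}\ne0$. By disjointness,

$$0\ne v\wedge u_n^{\alpha_n}\le v_n\wedge u_n^{\alpha_n}\le\bigvee_{\beta<\alpha_n}u_{n+1}^\beta .$$

Thus $\alpha_{n+1}<\alpha_n$ for every $n$, which is impossible. The claim follows.

Let $j$ be the embedding of $\mathbf V$ into the transitive collapse of the ultrapower. The identity function on $\kappa$ represents an ordinal below $j(\kappa)$ that differs from $j(\xi)$ for every $\xi<\kappa$. So $j$ moves an ordinal. By (S2) there is an inner model with a measurable cardinal, contrary to our assumption. ∎

*Proof (Theorem 2).* The implications $4\Rightarrow1\Rightarrow2$ are trivial, and $3\Rightarrow4$ is [14, Corollary 5]. Assume condition 2. By (B1) and Theorem 3, the algebra $\mathfrak A=\mathcal F/\mathcal N_{\mathcal P}$ is complete. It remains to show that $\mathcal P$ is pre-Hahn-localizable, which is now an exhaustion argument (compare [16]).

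Let $P\in\mathcal P$, and let $(a_i)_{i\in I}$ be any disjoint family in $\mathfrak A$. The map $D\mapsto P(\bigvee_{i\in D}a_i)$ is a finite measure on the power set of $I$. By (S1),

$$P\Bigl(\bigvee_{i\in I}a_i\Bigr)=\sum_{i\in I}P(a_i).\tag{5}$$

Apply this to a maximal disjoint family of non-zero $P$-null elements, and let $s_P$ be the complement of its supremum. Then $P(s_P)=1$, and $P(a)>0$ whenever $0\ne a\le s_P$.

Now choose a maximal disjoint family $(s_i)_{i\in I}$ of non-zero elements such that $s_i\le s_{P_i}$ for some $P_i\in\mathcal P$. Every non-zero element of $\mathfrak A$ meets some $s_P$, so $\bigvee_i s_i=1$. Put $Q_i=P_i(\,\cdot\mid s_i)$. Then $Q_i(s_k)=\delta_{ik}$ and $Q_i\ll P_i$.

By (5), each $P\in\mathcal P$ is concentrated on countably many $s_i$. Its restriction to $s_i$ is absolutely continuous with respect to $Q_i$, because $Q_i$ is strictly positive below $s_i$. Hence $\mathcal P\lll\operatorname{co}_\sigma\{Q_i:i\in I\}$. Representatives in $\mathcal F$ of the $s_i$ serve as supports. ∎

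## 4. Models in which renorming succeeds

We begin with the Dirac measures on an interval. If singletons are measurable, this family is pre-Hahn-localizable with pairwise disjoint supports, and its Hahn-extension in the sense of [14] is the power set. It can happen that a smaller extension of the Borel sets gives an isomorphic dual.

**Theorem 9.** *Assume that Lebesgue measure on $\Omega=[0,1)$ has a countably additive extension to $2^\Omega$. Let $\mathcal P=\{\delta_x:x\in\Omega\}$. Then there is a $\sigma$-algebra $\mathcal F\ne2^\Omega$ containing the Borel sets such that $\mathbb L^\infty(\mathcal F,\mathcal P)$ is isomorphic to $\ell^\infty(\Omega)$ but is not isometric to any dual space.*

*Proof.* Let $\mu$ be the extension. Replace it by a convex combination, with positive weights, of all its rational translates modulo $1$. Then $\mu$ still extends Lebesgue measure, and its null sets are preserved by rational translations. Let $\mathcal F$ consist of the sets that differ from a Borel set by a $\mu$-null set.

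A Vitali set does not belong to $\mathcal F$. Otherwise the rational translates of one Borel set would partition $\Omega$ up to Lebesgue null sets, which is impossible. Since $\mathcal F$ contains all singletons, it is therefore not a complete Boolean algebra. As $\mathcal N_{\mathcal P}=\{\varnothing\}$, (B2) shows that $E=\mathbb L^\infty(\mathcal F,\mathcal P)$ is not isometric to a dual.

The space $E\subseteq\ell^\infty(\Omega)$ consists of the functions that agree $\mu$-almost everywhere with a Borel function. The lifting theorem of von Neumann and Maharam gives a linear isometry $\rho:L^\infty(\mu)\to\ell^\infty(\Omega)$ that selects a representative of each class. With $\mathcal B$ the Borel $\sigma$-algebra, the map

$$f\longmapsto f-\rho\bigl(f-\mathbb E_\mu[f\mid\mathcal B]\bigr)$$

is a projection of $\ell^\infty(\Omega)$ onto $E$ of norm at most $3$.

Let $C$ be a Lebesgue null Borel set with the cardinality of the continuum. Multiplication by $1_C$ projects $E$ onto $\ell^\infty(C)\simeq\ell^\infty(\Omega)$. Now (B3) gives $E\cong\ell^\infty(\Omega)$. ∎

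In this example $\mathbb L^\infty(\mathcal P)$ is even isomorphic to $\mathrm{ca}(\operatorname{co}\mathcal P)'\simeq\ell^\infty(\Omega)$, although not through the integration pairing. Theorems 2 and 9, together with (S1), give the following.

**Corollary 10.** *Over ZFC, the existence of a model for which $\mathbb L^\infty(\mathcal P)$ is isomorphic, but not isometric, to a dual space is equiconsistent with the existence of a measurable cardinal.*

### 4.1. Discrete models and Katětov's problem

Call a model *discrete* if all singletons are measurable and each $P\in\mathcal P$ is concentrated on a countable set. For these models, equiconsistency can be sharpened to an equivalence.

Katětov asked whether there is a Hausdorff space without isolated points on which every real function has a point of continuity (see [15]). We call such a space a *Katětov space*.

**Theorem 11.** *The following are equivalent in ZFC.*

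1. *There is a discrete model for which $\mathbb L^\infty(\mathcal P)$ is isomorphic, but not isometric, to a dual space.*
2. *There is a measurable cardinal or a Katětov space.*

We show that each statement is equivalent to the existence of the following object.

**Definition 12.** A *$\sigma$-lifting* on a set $X$ consists of a proper $\sigma$-ideal $\mathcal J\subseteq2^X$ containing the singletons, and ultrafilters $u_x$ on $X$, for $x\in X$, each disjoint from $\mathcal J$, such that

$$\{x\in A:A\notin u_x\}\in\mathcal J\qquad\text{for every }A\subseteq X.$$

Given a $\sigma$-lifting, put $\theta(A)=\{x:A\in u_x\}$. This is a Boolean homomorphism that vanishes on $\mathcal J$. Applying the definition to $A$ and to its complement gives $A\triangle\theta(A)\in\mathcal J$, and hence $\theta\circ\theta=\theta$.

The next lemma is essentially known from [15]. We prove the version we need.

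**Lemma 13.** *A $\sigma$-lifting exists if and only if there is a measurable cardinal or a Katětov space.*

*Proof.* Given a $\sigma$-lifting, call $x$ and $y$ equivalent if $u_x=u_y$. Each $\theta(A)$ is a union of equivalence classes. Suppose that some class $C$ is not in $\mathcal J$. For every $A\subseteq C$, either $A$ or $C\setminus A$ then belongs to $\mathcal J$. So $C$ carries a countably complete free ultrafilter, and there is a measurable cardinal.

Otherwise, push $\mathcal J$ and the ultrafilters forward to the set of classes. This gives a $\sigma$-lifting with pairwise distinct ultrafilters, because $A\in u_x\setminus u_y$ implies $\theta(A)\in u_x\setminus u_y$. We may thus assume that the $u_x$ are distinct.

Declare $A$ open if $A\subseteq\theta(A)$. This defines a topology without isolated points. It is Hausdorff, since the sets $\theta(A)$ are clopen and separate points. Each set $A\cap\theta(A)$ is open. Hence a real function $f$ is continuous outside the union of the sets $f^{-1}(J)\setminus\theta(f^{-1}(J))$, where $J$ runs through the rational open intervals. This union belongs to $\mathcal J$, so $X$ is a Katětov space.

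Conversely, a countably complete free ultrafilter $u$ gives a $\sigma$-lifting, with $u_x=u$ and $\mathcal J$ the dual ideal.

Suppose instead that $Y$ is a Katětov space. Take a maximal disjoint family of non-empty open sets that carry nowhere continuous real functions. We may choose these functions with values in $(1,2)$. If the union of the family were dense, gluing the functions and extending by $0$ would give a nowhere continuous function on $Y$. So there is a non-empty open $X\subseteq Y$ such that every real function on a non-empty open subset of $X$ has a point of continuity.

Applying this to indicator functions shows that each $A\subseteq X$ has nowhere dense boundary in $X$. Let $\mathcal J$ be the ideal of nowhere dense subsets of $X$, which contains the singletons. If a union of sets $N_n\in\mathcal J$ were not in $\mathcal J$, it would have non-empty interior. On that interior, $x\mapsto\min\{n:x\in N_n\}$ would be nowhere continuous. Thus $\mathcal J$ is a $\sigma$-ideal.

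Let $u_x$ be an ultrafilter containing the neighbourhoods of $x$ and the complements of all members of $\mathcal J$. The set $\{x\in A:A\notin u_x\}$ lies in the boundary of $A$, so we have a $\sigma$-lifting. ∎

*Proof (Theorem 11).* First suppose that $X$ carries a $\sigma$-lifting. Let $E$ be the space of functions in $\ell^\infty(X)$ that vanish outside a member of $\mathcal J$. Define $\rho f(x)=\lim_{u_x}f$ for $f\in\ell^\infty(X)$. Then $\rho$ vanishes on $E$. Applying Definition 12 to the preimages of rational intervals shows that $f-\rho f\in E$. So $\mathrm{id}-\rho$ is a bounded projection onto $E$.

Let $\mathcal P$ be the family of Dirac measures on $\Omega=X\times\{0,1\}$. Let $\mathcal F$ be the $\sigma$-algebra of sets whose two sections differ by a member of $\mathcal J$. It contains all singletons but not $X\times\{0\}$. By (B2), $\mathbb L^\infty(\mathcal P)$ is not isometric to a dual.

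A bounded function $f$ on $\Omega$ is measurable exactly when $f(\cdot,0)-f(\cdot,1)\in E$. Therefore (B3) gives

$$\mathbb L^\infty(\mathcal P)\cong\ell^\infty(X)\oplus E\cong\ell^\infty(X).$$

For the converse, take a model as in statement 1. Let $\Gamma$ be the set of points charged by some $P\in\mathcal P$. Then $\mathfrak A$ is the trace of $\mathcal F$ on $\Gamma$, its completion is $\mathfrak B=2^\Gamma$, and $G=\beta\Gamma$. The algebra $\mathfrak A$ is not complete, for otherwise $\mathbb L^\infty(\mathcal P)\simeq\ell^\infty(\Gamma)$. So Section 3.1 applies.

Let $e\le b_0$ be as in the proof of Proposition 4. For $\gamma\in\Gamma$, the map $w_\gamma(c)=w(c)(\gamma)$ is a finitely additive measure vanishing on small sets. The small sets form a $\sigma$-ideal containing the singletons, and "almost all" will refer to this ideal.

Fix $n\ge2$. Call a large set $b\subseteq e$ *$n$-flat* if, for each $c\subseteq b$,

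$$w_\gamma(c)>(1-1/n)\,w_\gamma(b)\qquad\text{for almost all }\gamma\in c.\tag{6}$$

By Lemma 7 with $\varepsilon=1/n$ and Lemma 5(2), every large subset of $e$ has an $n$-flat subset.

Choose a maximal family $W_n$ of $n$-flat sets with pairwise small intersections. Replacing each $b$ by $b^*$, we may assume that $W_n$ is disjoint. By maximality, a subset of $e$ is small as soon as its intersection with each member of $W_n$ is small.

For $\gamma\in b\in W_n$ with $w_\gamma(b)>0$, put

$$p_{n,\gamma}(c)=\frac{w_\gamma(c\cap b)}{w_\gamma(b)} .$$

By (6) with $c=b$ and the preceding observation, $p_{n,\gamma}$ is defined for almost all $\gamma\in e$. In the same way, for each $c\subseteq e$ we have $p_{n,\gamma}(c)>1-1/n$ for almost all $\gamma\in c$.

Let $X$ be the set of $\gamma\in e$ for which $p_{n,\gamma}$ is defined for all $n\ge2$. Then $e\setminus X$ is small. For $\gamma\in X$, the sets $c\subseteq X$ with $p_{n,\gamma}(c)\to1$ form a proper filter containing the complements of the small subsets of $X$. Extend it to an ultrafilter $u_\gamma$. Since the small sets form a $\sigma$-ideal, each $c\subseteq X$ belongs to $u_\gamma$ for almost all $\gamma\in c$. This is a $\sigma$-lifting, and Lemma 13 completes the proof. ∎

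**Remark 14.** Shelah [19] showed, relative to large cardinals, that a set of cardinality $\aleph_1$ can carry a $\sigma$-lifting. The construction above then gives an example with $|\Omega|=\aleph_1$. Thus, relative to those large cardinals, even the bound $|\Omega|\le\aleph_1$ cannot replace the hypothesis of Theorem 2. We do not know whether Theorem 11 remains true without the word "discrete".

## 5. Analytic models

The examples of Section 4 use highly irregular sets. For the $\sigma$-algebras commonly used in robust finance, Question 1 has a negative answer in ZFC.

Let $\Omega$ be a Polish space with Borel $\sigma$-algebra $\mathcal B$, and give the Borel probability measures their weak topology. For an analytic family $\mathcal P$, let $\widehat{\mathcal P}$ be the set of mixtures $\int P\,m(dP)$, where $m$ is a Borel probability measure on $\mathcal P$. The $\sigma$-algebra $\mathcal B^{\widehat{\mathcal P}}$ contains all universally measurable sets. Each $P\in\mathcal P$ extends to it by completion.

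**Theorem 15.** *Let $\mathcal P$ be a non-empty analytic family of Borel probability measures on a Polish space, and let $\mathcal F$ be a $\sigma$-algebra with $\mathcal B\subseteq\mathcal F\subseteq\mathcal B^{\widehat{\mathcal P}}$. Then $\mathbb L^\infty(\mathcal F,\mathcal P)$ is isomorphic to a complemented subspace of a dual space if and only if $\mathcal P$ is dominated by a probability measure.*

**Example 16** (Volatility uncertainty). Let $0<\underline\sigma<\overline\sigma$. Let $\mathcal P$ consist of all laws of continuous martingales $X$ on $[0,1]$ with $X_0=0$ and $\underline\sigma^2dt\le d\langle X\rangle_t\le\overline\sigma^2dt$. This family is convex and weakly compact, so $\widehat{\mathcal P}=\mathcal P$. It is not dominated, since distinct constant volatilities give singular laws. Hence no equivalent norm makes $\mathbb L^\infty(\mathcal P)$ a dual space, even after $\mathcal P$-completion.

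The proof of Theorem 15 uses two lemmas. Write $\Delta=\{0,1\}^{\mathbb N}$. The first lemma is a variant of the perfect set theorem of Burgess and Mauldin [4].

**Lemma 17.** *Let $\mathcal P$ be analytic and not dominated. Then there are continuous families of probability measures $(P_t)_{t\in\Delta}$ and $(R_t)_{t\in\Delta}$, and a Borel map $\tau:\Omega\to\Delta$, such that $P_t\in\mathcal P$, $R_t\ll P_t$ and $R_t(\tau=t)=1$ for every $t$.*

*Proof.* Consider the probability measures $R$ satisfying $R\le kP$ for some $k\in\mathbb N$ and $P\in\mathcal P$. A maximal pairwise singular family of them is uncountable. Otherwise some $P\in\mathcal P$ would have a non-zero part singular to all its members, and we could add the normalization of that part.

Fix $k$ that works for uncountably many members. The set of pairs $(P,R)$ with $P\in\mathcal P$ and $R\le kP$ is analytic, because the inequality is a closed condition. Write it as the range of a continuous map $u\mapsto(P^u,R^u)$ on $\mathbb N^{\mathbb N}$. There is an uncountable $D\subseteq\mathbb N^{\mathbb N}$ such that the $R^u$, $u\in D$, are pairwise singular. After deleting countably many points, $D$ has no isolated points.

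For $s\in\{0,1\}^n$, we construct pairwise disjoint clopen sets $C_s\subseteq\mathbb N^{\mathbb N}$ meeting $D$, and pairwise disjoint open sets $O_s\subseteq\Omega$, such that

$$C_{s0}\cup C_{s1}\subseteq C_s,\qquad\operatorname{diam}C_s\le2^{-n},\qquad R^u(O_s)>1-2^{-n}\ \text{ for }u\in C_s .$$

Start with the whole spaces, using a complete metric bounded by $1$. Given level $n$, choose two points of $D$ in each $C_s$. The corresponding $2^{n+1}$ measures are pairwise singular. They therefore give mass greater than $1-2^{-n-1}$ to pairwise disjoint compact sets, which we enlarge to pairwise disjoint open sets. Since $u\mapsto R^u(O)$ is lower semicontinuous for open $O$, sufficiently small clopen neighbourhoods of the chosen points form level $n+1$.

Let $u(t)$ be the point in $\bigcap_nC_{t|n}$, and put $(P_t,R_t)=(P^{u(t)},R^{u(t)})$. By the Borel–Cantelli lemma, $R_t$-almost every point lies in $O_{t|n}$ for all large $n$.

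On $O_s$, for $s\in\{0,1\}^n$, let $\tau_n$ be $s$ followed by zeros. Elsewhere let it be the zero sequence. Define $\tau=\lim_n\tau_n$ where the limit exists, and let $\tau$ be the zero sequence otherwise. ∎

The second lemma is close in spirit to Argyros's theorem [3]. Its proof uses the same descent as Lemma 8.

**Lemma 18.** *No bounded operator $T$ on $\ell^\infty(\Delta)$ fixes every bounded Borel function and has only universally measurable functions in its range.*

*Proof.* Suppose that $T$ is such an operator. For $t\in\Delta$, the set function $\nu_t(A)=1_A(t)-T1_A(t)$ is finitely additive on $2^\Delta$. It vanishes on Borel sets and has total variation at most $1+\|T\|$. For a Cantor set $C\subseteq\Delta$, put $\psi(C)=\sup_{t\in C}|\nu_t|(C)$.

Identify $C$ with $\Delta\times\Delta$, equipped with the product of two coin-tossing measures. Split $\Delta$ into Bernstein sets $B_0$ and $B_1$, so that each meets every uncountable Borel set. Put $A_i=B_i\times\Delta\subseteq C$.

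We have $T1_{A_0}+T1_{A_1}=1_C$, and both summands are universally measurable. So for some $i$ there is a compact set $L\subseteq C$ of positive measure on which $T1_{A_i}\le1/2$. By Fubini's theorem, the points $r$ whose section $L_r$ has positive measure form an uncountable Borel set. Choose such an $r$ in $B_i$, and a Cantor set $C'\subseteq\{r\}\times L_r$.

Then $C'\subseteq A_i\cap L$. For $t\in C'$ we get

$$|\nu_t|(C\setminus C')\ge\nu_t(A_i\setminus C')=\nu_t(A_i)\ge1/2 .$$

Thus $\psi(C')\le\psi(C)-1/2$. Iteration contradicts $0\le\psi\le1+\|T\|$. ∎

*Proof (Theorem 15).* If $\mathcal P$ is dominated, the Halmos–Savage theorem [5] gives $P^*\in\operatorname{co}_\sigma\mathcal P\subseteq\widehat{\mathcal P}$ with the same null sets as $\mathcal P$. Then $\mathbb L^\infty(\mathcal F,\mathcal P)\simeq L^\infty(P^*)$ is a dual space.

Suppose that $\mathcal P$ is not dominated. By (B1), we have to show that $\mathbb L^\infty(\mathcal F,\mathcal P)$ is not injective. Assume that it is, and take $P_t$, $R_t$ and $\tau$ from Lemma 17. The map $g\mapsto g\circ\tau$, defined on the bounded Borel functions on $\Delta$, extends to a bounded operator

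$$J:\ell^\infty(\Delta)\to\mathbb L^\infty(\mathcal F,\mathcal P).$$

Since $R_t\ll P_t$, the formula $Ef(t)=\int f\,dR_t$ defines a contraction $E$ in the opposite direction. Because $R_t(\tau=t)=1$, the operator $EJ$ fixes all bounded Borel functions.

Each $Ef$ is universally measurable. Indeed, let $m$ be a Borel probability measure on $\Delta$. The mixture $\int P_t\,m(dt)$ belongs to $\widehat{\mathcal P}$. So a bounded representative of $f$ agrees with a bounded Borel function $f'$ outside a Borel null set of this mixture. That set is $R_t$-null for $m$-almost every $t$. Hence $Ef$ agrees $m$-almost everywhere with the Borel function $Ef'$.

The operator $T=EJ$ now contradicts Lemma 18. ∎

The following table collects our answers to Question 1.

| Models | Axioms beyond ZFC | Can renorming create a predual? |
|---|---|---|
| all | no inner model with a measurable cardinal | never (Theorem 2) |
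| Dirac measures on $[0,1)$ | Lebesgue measure extends to all sets | yes, for a suitable $\mathcal F$ (Theorem 9) |
| discrete | none | for some model if and only if there is a measurable cardinal or a Katětov space (Theorem 11) |
| analytic on a Polish space, $\mathcal B\subseteq\mathcal F\subseteq\mathcal B^{\widehat{\mathcal P}}$ | none | never (Theorem 15) |
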